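# How Multi-Token Prediction Can Stop Transformers from Learning to Plan

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-token prediction (MTP) often plans better than next-token prediction (NTP). Huang et al. (2026) explain this on a small star graph: a lookahead head trains a shallow layer directly (*gradient decoupling*), and the model learns to trace the path backward from the goal (*reverse reasoning*). We show that both parts of this explanation have limits in their architecture, deepened by one layer per hop.

First, the separation can reverse. On a family of trees with paths of three edges, NTP gradient flow learns to plan in polynomial time. MTP gradient flow never exceeds chance, for every lookahead and every fixed auxiliary weight. A better optimizer does not help, because all near-minimizers of the MTP loss are asymptotically at chance.

Second, reverse reasoning needs only polynomial weights on layered trees, but one extra edge can force its weights to be a tower of exponentials of height $L-4$, where $L$ is the path length. This height is optimal up to an additive $O(\log^*L)$.

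## 1 Introduction

A model that plans must choose its first token according to consequences that appear only later. NTP can fail to teach this even on a star graph (Bachmann & Nagarajan, 2024). MTP, which attaches extra heads to later tokens (Gloeckle et al., 2024), is a widely used remedy.

Huang et al. (2026) give a mechanism for its success. In their two-layer disentangled Transformer, the second prediction head reads the first layer and teaches it to fetch the goal. The second layer then finds the edge into the goal and returns its source. Their theory covers two paths of three nodes each. They list deeper architectures, general graph topologies and finite-time rates as open problems.

In this work, we ask how far the mechanism extends in these directions. In their model, a layer's output has two jobs: it *predicts* a future token, and it is the *query* of the next layer. On star graphs and binary trees the jobs agree, since no node has two parents. We construct graphs on which they disagree.

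We begin with the *hub tree*, which needs just one more layer than the star graph. With the same data, model, initialization and optimizer, NTP learns the reverse reasoning circuit in polynomial time (Theorem 1), and MTP is repelled from it forever (Theorem 2). The conflict lies in the objective and holds for arbitrary weight matrices (Theorem 3).

We then turn to graphs that are not trees. A single merge of two routes makes the circuit's weights, and hence its training time under either objective, grow as a tower of exponentials (Theorem 4 and Corollary 1). On a graph with 87 nodes, one weight must exceed $10^{3000}$.

**Technical novelty.** We follow the joint flow of both trainable layers for all time, using an exact identity between their gradients. For arbitrary weights, an anti-concentration argument shows that a layer which predicts its token well hides the goal from the next layer. The tower bound comes from a convex cone preserved by softmax attention. It therefore extends to any number of heads and layers with nonnegative weights.

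## 2 Related Work

**Benefits and costs of MTP.** Huang et al. (2026) and Zhong et al. (2025) analyze how MTP helps path-finding. Several costs are also known. Gloeckle et al. (2024) observe that MTP can hurt small models. Hu et al. (2025) show that an ideal multi-token predictor need not form a belief state. Zhong et al. (2026) find that MTP can raise the probability of illegal moves, and Teoh (2026) identifies a noisy component of its gradient. Chen (2026) observes experimentally that intermediate supervision encourages shortcuts in reachability.

Our failure occurs with exact gradients and deterministic targets. We know of no earlier proof that MTP permanently prevents the learning of a planning task that NTP learns efficiently in the same model.

**Theories of graph search in Transformers.** Zhu et al. (2025a) store a search frontier as a superposition and use an MLP to filter and equalize it at each step. Gu & Fu (2026) also place an MLP in each layer, while Ma & Sojoudi (2026) propagate reachability by linear attention.

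The closest idea to ours is in Zhu et al. (2025b). For one step of linear attention, they prove that supervising a single demonstrated path can keep the matching logit bounded. They also remark that a large logit overweights nodes with several edges from the frontier. We show that softmax layers can be forced to compound this imbalance at every hop. The effect differs from the dispersion of softmax on long inputs (Veličković et al., 2024), since it is already severe on very small graphs.

## 3 Preliminaries

**Notation and setup.** We view vectors in $\mathbb R^N$ as functions on nodes, with standard basis $e_v$, and write $t_+=\max(t,0)$. Logarithms are natural. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$, and let $\log^*t$ be the least $j$ with $\mathrm{tow}(j)\ge t$.

An instance is a directed graph with $N$ nodes and $M$ edges $\mathrm{src}_i\to\mathrm{tgt}_i$, a start $s$ and a goal $g$. There is a unique path $s\to y^{(1)}\to\dots\to y^{(L)}=g$. Node labels and the order of the edge list are uniformly random.

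**Architecture.** In Phase II of Theorem 2 of Huang et al. (2026), Layer 1 is frozen at the predecessor pointer. The last position then holds $q_0=e_g$, and the second token of each edge has key $\mathrm{tgt}_i$ and value $\mathrm{src}_i$. We start from this state, restrict attention to those tokens, and stack $L-1$ copies of their Layer 2:

$$
\alpha^{(\ell)}_i\propto\exp\big(q_{\ell-1}^\top W^{(\ell)}e_{\mathrm{tgt}_i}+\beta^{(\ell)}_i\big),\qquad q_\ell=\sum_{i=1}^M\alpha_i^{(\ell)}e_{\mathrm{src}_i}.\tag{1}
$$

Here $\alpha^{(\ell)}$ is a probability vector. The content weights $W^{(\ell)}\in\mathbb R^{N\times N}$ and positional weights $\beta^{(\ell)}\in\mathbb R^M$ are trainable. We call each copy a *hop layer*. The stack is also a memory network in the sense of Sukhbaatar et al. (2015).

As in their model, each head reads the output of one layer: head $m$ predicts $y^{(m)}$ with the distribution $f_m=q_{L-m}$. For $L=2$ these are their two heads.

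**Objectives.** Like their convergence theorem, we train at the position where the first step is chosen. With lookahead $k$ and auxiliary weight $\lambda$,

$$
\mathcal L_m=-\mathbb E\log f_m(y^{(m)}),\qquad \mathcal L^{k,\lambda}=\mathcal L_1+\lambda\sum_{m=2}^{\min(k,L)}\mathcal L_m .
$$

NTP is the case $k=1$. Their weighting corresponds to $k=\lambda=2$. *Gradient flow* means population gradient flow on all trainable weights, started at zero.

Inference uses only $f_1$. We write $\mathrm{Acc}$ for the probability that $y^{(1)}$ is its unique maximizer, and $\mathcal E=1-\mathbb E f_1(y^{(1)})$ for the sampling error. Markov's inequality gives $\mathrm{Acc}\ge1-2\mathcal E$.

## 4 Planning Tasks beyond the Star Graph

In both tasks the start has two children, so chance accuracy is $1/2$.

**Hub Tree: The Lookahead Head Has Its Own Shortcut.** The task $\mathcal T_n$ has $L=3$ and is built as follows.

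- There are two arms $s\to v_1\to u_1$ and $s\to v_2\to u_2$. We call $u_1,u_2$ the *hubs*.
- A fair coin decides which hub points to the goal $g$. The other points to a node $g'$.
- Each of $4n$ *leaves* is the child of an independently and uniformly chosen hub.
- Each of $g$ and $g'$ has $n$ further parents, called *side nodes*, which have no other edges.

The underlying undirected graph is a tree with $M=6(n+1)$ edges.

Suppose the first hop layer attends to the edges into the goal. The correct hub then gets mass only $1/(n+1)$, and the side nodes get the rest. This is a poor prediction but a perfect query, since no edge enters a side node.

Uniform attention instead gives each hub mass about $1/3$, because of its leaves. This is a good prediction that ignores the goal.

**Diamond Graph: One Extra Edge.** The task $\mathcal D_L$, for $L\ge5$, is built as follows.

- There are two arms $s\to x_1\to\dots\to x_L$ and $s\to x'_1\to\dots\to x'_L$.
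- Each of $x'_1,\dots,x'_{L-1}$ has nine further children, called leaves.
- A side path $h_2\to\dots\to h_{L-2}$ reaches $x_L$ by two routes, $h_{L-2}\to d\to x_L$ and $h_{L-2}\to d'\to x_L$.

The goal is uniform on $\{x_L,x'_L\}$. The graph has $12L-9$ nodes, equally many edges, and degree at most 11. Deleting the edge $h_{L-2}\to d'$ leaves a tree.

## 5 Limits of Gradient Decoupling and Reverse Reasoning

The proofs for this section are in Appendices A and B. Statements about $\mathcal T_n$ assume that $n$ exceeds an absolute constant.

### 5.1 Reduction of the Model

Call the weights *symmetric* if $\beta^{(\ell)}=0$ and $W^{(\ell)}=a_\ell(I-\mathbf 1\mathbf 1^\top/N)$ for some real numbers $a_\ell$. Then $q_\ell=\mathrm{Hop}(a_\ell q_{\ell-1})$, where

$$
\mathrm{Hop}(f)(u)=\frac{\sum_{i:\,\mathrm{src}_i=u}e^{f(\mathrm{tgt}_i)}}{\sum_i e^{f(\mathrm{tgt}_i)}} .
$$

The reverse reasoning circuit has large positive $a_\ell$. The following reduction is standard; compare Zhu et al. (2025b) and Ma & Sojoudi (2026).

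**Lemma 1 (Symmetry).** *Gradient flow on $\mathcal L^{k,\lambda}$ keeps the weights symmetric. In the time $\tau=t/(N-1)$, it is gradient flow on $(a_1,\dots,a_{L-1})$.*

### 5.2 Why NTP Plans on the Hub Tree and MTP Does Not

On $\mathcal T_n$ we write $(a,b)=(a_1,a_2)$.

**Theorem 1 (Convergence under NTP).** *Under NTP gradient flow on $\mathcal T_n$, we have $\mathcal L_1\to0$, and $\mathrm{Acc}=1$ from some time on. For every $\varepsilon>0$, the total time $t$ spent with $\mathcal E>\varepsilon$ is $O(n^4\log^3n/\varepsilon^2)$.*

**Theorem 2 (Permanent Misdirection under MTP).** *Let $k\ge2$ and $\lambda\ge8\log n/\sqrt n$. Under gradient flow on $\mathcal L^{k,\lambda}$ for $\mathcal T_n$, at every time $t>0$,*

$$
a<0,\qquad \mathrm{Acc}\le\tfrac12,\qquad \mathcal E\ge\tfrac12 .
$$

The cause is gradient decoupling itself. At $a=0$, the shallow head pushes attention away from the goal with a force of order $\lambda$. The signal arriving through the deeper layer is only $O(\log n/\sqrt n)$. Training the layers in two phases, as Huang et al. do, fails for the same reason.

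The next theorem assumes neither symmetry nor any training procedure.

**Theorem 3 (Predicting Well Excludes Planning).** *On $\mathcal T_n$, all weights in (1) and all integers $1\le K\le n^{1/4}/9$ satisfy*

$$
\mathrm{Acc}\le\frac12+\frac1{\sqrt K}+\frac2{n^{1/4}}+\frac{2^{K+3}\,\mathcal L_2}{\log n}.
$$

*Moreover, $\inf\mathcal L^{k,\lambda}\le1+2\lambda$. Hence, for fixed $\lambda>0$ and any $k\ge2$, all weights whose loss is within $O(1)$ of the infimum have $\mathrm{Acc}\le\frac12+O\big((\log\log n)^{-1/2}\big)$.*

The conflict also survives when the lookahead head is trainable. Let $\mathcal T'_n$ be the multigraph obtained by merging the side nodes of $g$ into one node, and likewise those of $g'$.

**Proposition 1 (Trainable Heads).** *Theorem 1 holds on $\mathcal T'_n$. Replace the second head by $\mathrm{softmax}(Uq_1+w)$, with $U$ and $w$ free. For fixed $\lambda>0$ and $k\ge2$, every model with symmetric hop layers and MTP loss $o(\log n)$ has $\mathrm{Acc}\le\frac12+O(n^{-1/2})$. Loss at most $1+\lambda$ is attained by such a model.*

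### 5.3 The Cost of the Reverse Reasoning Circuit

Call an instance *layered* if every edge goes from one level to the next, $s$ is the only node of level 0, and every node of level 1 is a child of $s$. Both of our tasks are layered. The circuit exists for every such instance.

**Proposition 2 (Existence of the Circuit).** *For all $2\le L\le M$ and $0<\varepsilon\le1/2$, there are symmetric weights with*

$$0<a_\ell\le\mathrm{tow}\big(L+\log^*(M/\varepsilon)+O(1)\big)$$

*that give $f_1(y^{(1)})\ge1-\varepsilon$ on every layered instance with $M$ edges and path length $L$. On layered trees, $a_\ell=O(ML\log(M/\varepsilon))$ suffices.*

We prove that the tower is necessary, for a class much larger than the single-head stack.

**Definition 1 (Positive Reverse Circuit).** Such a circuit starts from the features $e_g,e_s$ and forms new features by any finite sequence of these operations:

1. taking a nonnegative linear combination, whose coefficients may depend on the instance;
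2. applying a convex nondecreasing function $\varphi$ with $\varphi(0)=0$ to each coordinate;
3. applying $\mathrm{Hop}$ to a feature, which we call a *query*.

This allows any number of heads and layers, skip connections, looping, RMS normalization, and thresholds $\mathrm{ReLU}(\cdot-\theta)$ with $\theta\ge0$.

**Theorem 4 (Tower Lower Bound).** *On $\mathcal D_L$ with goal $x_L$, suppose a positive reverse circuit forms a feature $f$ with $f(x_1)>f(x'_1)$. Then one of its queries has an entry of at least $\mathrm{tow}(L-4)$.*

The idea is as follows. To outweigh the leaves on the wrong arm, attention must be sharp at the scale of the mass on the right arm. The side path starts with twice that mass, because it has two routes to the goal. Each sufficiently sharp hop then exponentiates the ratio between the two masses.

For the stack (1), no sign assumption is needed.

**Corollary 1 (Weights, Time and Loss).** *On $\mathcal D_L$, all symmetric weights with $\mathrm{Acc}>1/2$ satisfy*

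$$
a_{L-1}\ge\mathrm{tow}(L-4),\qquad \mathcal L_2\ge\tfrac12\log\big(\mathrm{tow}(L-4)/2\big).
$$

*For $L=8$, they satisfy $a_7>10^{3000}$. Consequently:*

1. *For every $k$ and $\lambda\ge0$, gradient flow needs time at least $\mathrm{tow}(L-4)^2/\big((1+\lambda L)\log M\big)$ to exceed chance.*
2. *For $L\ge9$, $k\ge2$ and $\lambda\ge1/L$, these weights have a larger MTP loss than the zero initialization. So MTP gradient flow never exceeds chance.*

By Proposition 2, the least height of the tower on $\mathcal D_L$ lies between $L-4$ and $L+O(\log^*L)$. After one edge is deleted, weights of size $O(L^2\log L)$ suffice.

## 6 Conclusion

Gradient decoupling helps when the best prediction of a future token is also the best query for the next layer. This agreement can fail once a node has several parents. The advantage of MTP found by Huang et al. (2026) therefore does not extend to all trees, where it can reverse. On general graphs, their circuit admits no convergence time bounded by a fixed number of exponentials.

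**Limitations and future work.** Our results concern a reduced model with a frozen pointer layer, trained at the first planning position. We make no claim about full-scale Transformers. Theorems 2 and 3 use one attention head per layer, and a second head could separate prediction from search. Theorem 4 does not cover forward search, general signed combinations, or saturating filters such as that of Zhu et al. (2025a). It remains open whether MTP finds these remedies on our tasks when they are available.

## A Technical Preliminaries

Gradient flow from zero on a smooth loss $\mathcal L\ge0$ exists for all time and satisfies

$$
\int_0^\infty\|\nabla\mathcal L\|^2\,dt\le\mathcal L(0),\qquad \|\theta(t)\|^2\le t\,\mathcal L(0).\tag{2}
$$

The second bound follows from the first by Cauchy–Schwarz.

**Proof of Lemma 1.** Permutations of labels and of edge positions act orthogonally on the weights and preserve the loss. The flow therefore stays in their fixed space, where $W^{(\ell)}\in\mathrm{span}(I,\mathbf 1\mathbf 1^\top)$ and $\beta^{(\ell)}\in\mathrm{span}(\mathbf 1)$. Moving along $\mathbf 1\mathbf 1^\top$ or $\mathbf 1$ changes no softmax, so the flow is orthogonal to these directions. Finally, $\|I-\mathbf 1\mathbf 1^\top/N\|_F^2=N-1$, which gives $(N-1)\,da_\ell/dt=-\partial_{a_\ell}\mathcal L$. ∎

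### A.1 Gradient Structure on the Hub Tree

Let $u_\star$ be the correct hub and $u'$ the other, with parents $v_\star$ and $v'$. Let $D\sim\mathrm{Bin}(4n,1/2)$ count the leaves of $u_\star$. Put

$$
\nu=n+1,\quad \omega=e^a,\quad Z=\nu(\omega+5),\quad \kappa=\frac{\omega}{\omega+5},\quad c=\frac bZ,
$$

$$
S=4n-2D,\quad Y=S+1-\omega,\quad B=16\log n .
$$

The variable $S$ is a sum of $4n$ independent signs. We use three standard facts:

- $\sqrt{n/2}\le\mathbb ES_+\le\sqrt n$;
- each value of $S$ has probability $O(n^{-1/2})$;
- $\mathbb E\frac1{1+D}\le\frac2{4n+1}$.

The first hop gives weight $\omega$ to the $\nu$ edges into $g$ and weight 1 to the other $5\nu$ edges. So $Q=Zq_1$ satisfies

$$
Q(u_\star)=\omega+D,\qquad Q(u')=1+4n-D=Q(u_\star)+Y,\qquad Q(v_\star)=Q(v')=1 .
$$

It vanishes on every other target of an edge. The second hop has attention $\alpha_i\propto e^{cQ(\mathrm{tgt}_i)}$. The probabilities $f_1(v_\star)$ and $f_1(v')$ are its values on the two edges into the hubs. In particular,

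$$
\frac{f_1(v')}{f_1(v_\star)}=e^{cY},\qquad Z\,\partial_b\mathcal L_1=\mathbb E\sum_i\alpha_i\big(Q(\mathrm{tgt}_i)-Q(u_\star)\big).\tag{3}
$$

**Lemma 2.** *For large $n$:*

1. $\partial_a\mathcal L_1=-\kappa b\,(\partial_b\mathcal L_1+\mathcal E/\nu)$ *everywhere.*
2. *If $0\le b\le1$, then $-\partial_b\mathcal L_1\ge1/(2\nu)$.*
3. *If $a\le0$ and $b=B$, then $\partial_b\mathcal L_1>0$. Also $\mathcal L_1(0,B)\le1$.*
4. *At $a=0$, we have $\partial_a\mathcal L_2\ge1/7$ and $\mathcal L_2\le2$.*

*Proof.* (1) Write $\mathcal L_1=F(c,\omega)$. At fixed $c$, only the logit of the correct edge depends on $\omega$, so $\partial_\omega F=-c\mathcal E$. Also $\partial_ac=-\kappa c$ and $c\,\partial_cF=b\,\partial_b\mathcal L_1$. Hence $\partial_a\mathcal L_1=-\kappa b\,\partial_b\mathcal L_1-c\omega\mathcal E$. Now use $c\omega=\kappa b/\nu$.

(2) The logits lie in $[0,1]$, so $\alpha_i\le e/M$. Moreover,
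$$\sum_iQ(\mathrm{tgt}_i)=\omega+4n+3\le3(\omega+2n),\qquad \mathbb EQ(u_\star)=\omega+2n .$$
By (3), $-\partial_b\mathcal L_1\ge(1-3e/M)(\omega+2n)/Z\ge1/(2\nu)$.

(3) Here $5\nu<Z\le6\nu$, so $c=\Theta(\log n/n)$. Let $r$ be the attention outside the two edges into the hubs. One hub has $Q\ge2n$, and every target other than a hub has $Q\le1$. Therefore

$$
r\le Me^{-c(2n-1)}\le Me^{-B/4}=Mn^{-4}.
$$

The edge into $u'$ has attention $(1-r)\sigma(cY)$, where $\sigma$ is the logistic function. All targets have $Q\in[0,4n+1]$, so (3) gives

$$
Z\,\partial_b\mathcal L_1\ge\mathbb E[Y\sigma(cY)]-2(4n+1)Mn^{-4}.
$$

Now $Y\sigma(cY)=\frac Y2+\frac{|Y|}2\tanh\frac{c|Y|}2$ and $\mathbb EY=1-\omega\ge0$. Since $S$ is even, $|Y|\ge1$ whenever $S\ne0$, which has probability at least $1/2$. Thus $\mathbb E[Y\sigma(cY)]\ge\frac14\tanh\frac c2$. This dominates the $O(n^{-2})$ error term.

At $(0,B)$ we have $Y=S$, so $\mathcal L_1=\mathbb E[\log(1+e^{cS})-\log(1-r)]\le\log2+o(1)$.

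(4) We have $\mathcal L_2=\log Z-\mathbb E\log(\omega+D)$. At $a=0$, its derivative is $\frac16-\mathbb E\frac1{1+D}\ge\frac17$. Jensen's inequality bounds its value by $\log\frac{12\nu}{4n+1}\le2$. ∎

### A.2 Anti-Concentration

Fix $\delta>0$ and an integer $K\ge1$. Call nonnegative numbers $(w_j)$ *dense* if at least $K$ of them are $\ge\delta$, or if $\sum_{w_j<\delta}w_j^2\ge K\delta^2$.

**Lemma 3.** *If $(w_j)$ is dense and the $\xi_j$ are independent uniform signs, then $\sum_j\xi_jw_j$ lies in any given open interval of length $2\delta$ with probability at most $2/\sqrt K$.*

*Proof.* In the first case, condition on all signs except those of $K$ large terms. Erdős (1945) shows that at most $\binom K{\lfloor K/2\rfloor}\le2^K/\sqrt K$ sign patterns put their sum in such an interval.

In the second case, condition on the large terms, and let $V\ge K\delta^2$ be the variance of the rest. The Berry–Esseen theorem (Shevtsova, 2010) bounds the Kolmogorov distance of their sum from $\mathcal N(0,V)$ by
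$$0.56\sum_{w_j<\delta}w_j^3/V^{3/2}\le0.56/\sqrt K .$$
The Gaussian mass of the interval is at most $0.8/\sqrt K$, so the total is at most $1.92/\sqrt K$. ∎

### A.3 An Invariant Cone on the Diamond Graph

Set $R_{L-2}=1$ and $R_j=3^{R_{j+1}}-1$ for $2\le j\le L-3$. The sequence runs $1,\,2,\,8,\,6560,\,3^{6560}-1,\dots$ as $j$ decreases. Since $3^R-1\ge2^R$ for $R\ge1$, we have $R_2\ge\mathrm{tow}(L-4)$.

Let $\mathcal C$ be the set of $f\ge0$ that vanish on the $9(L-1)$ leaves, satisfy $f(d)=f(d')=f(x_{L-1})$, and obey

$$
f(h_j)-f(x_j)\ge R_j\big(f(x_j)-\tfrac12f(x'_j)\big)_+\qquad(2\le j\le L-2).\tag{4}
$$

**Lemma 4.** *The set $\mathcal C$ contains $e_{x_L}$ and $e_s$ and is closed under the operations of Definition 1. If $f\in\mathcal C$ and $\mathrm{Hop}(f)(x_1)>\mathrm{Hop}(f)(x'_1)$, then $f(h_2)\ge R_2$.*

*Proof.* Both initial features vanish on every node named in the conditions. Nonnegative combinations preserve (4), because $t\mapsto t_+$ is sublinear.

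*Activations.* The equalities are clearly preserved. Abbreviate the three values in (4) by $h,x,x'$, and let $\mu\ge0$ be the right derivative of $\varphi$ at $x$. Convexity and $\varphi(0)=0$ give

$$
\varphi(h)-\varphi(x)\ge\mu(h-x),\qquad \varphi(x)-\tfrac12\varphi(x')\le\varphi(x)-\varphi(x'/2)\le\mu(x-x'/2).
$$

Together with (4) for $f$, these give (4) for $\varphi\circ f$.

*Attention.* Let $F(u)=\sum_{u\to v}e^{f(v)}$, a positive multiple of $\mathrm{Hop}(f)$. It vanishes on the leaves and equals $e^{f(x_L)}$ on $d$, $d'$ and $x_{L-1}$. Also $F(h_{L-2})=2F(x_{L-2})$, which gives (4) for $j=L-2$.

For $1\le j\le L-3$, the AM–GM inequality gives

$$
\tfrac12F(x'_j)=\tfrac12\big(e^{f(x'_{j+1})}+9\big)\ge3e^{f(x'_{j+1})/2}.
$$

Since $F(x_j)=e^{f(x_{j+1})}$, applying (4) to $f$ at level $j+1$ yields

$$
F(x_j)>\tfrac12F(x'_j)\ \Longrightarrow\ f(h_{j+1})-f(x_{j+1})\ge R_{j+1}\log3.\tag{5}
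$$

Let $2\le j\le L-3$. We always have $F(h_j)/F(x_j)=e^{f(h_{j+1})-f(x_{j+1})}\ge1$, which proves (4) for $F$ when its right side is zero. Otherwise (5) makes this ratio at least $R_j+1$. Then $F(h_j)-F(x_j)\ge R_jF(x_j)$, and (4) holds again.

The last claim is (5) with $j=1$. ∎

## B Complete Proofs

### B.1 The Hub Tree

In the proofs of Theorems 1 and 2, dots denote $d/d\tau$ and gradients are taken in $(a,b)$.

**Proof of Theorem 1.** By Lemma 2(2), $b>0$ at all positive times. Define

$$
H=a-5e^{-a}+b^2/2 .
$$

This plays the role of the balancedness invariants of Du et al. (2018). Lemma 2(1) reads $\dot a=\kappa b(\mathcal E/\nu-\dot b)$, and $1/\kappa=1+5e^{-a}$. Hence $\dot H=b\mathcal E/\nu\ge0$, so $H\ge-5$ throughout.

We claim that, along the flow,

$$
\mathcal E\le O(n^{3/2}\log n)\,\|\nabla\mathcal L_1\|.\tag{6}
$$

For $b\le1$, this follows from Lemma 2(2). For $b\ge1$, Lemma 2(1) gives

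$$
\mathcal E\le\nu\Big(1+\frac1{\kappa b}\Big)\|\nabla\mathcal L_1\|.
$$

If $a\ge0$, then $1/(\kappa b)\le6$.

If $a<0$, then $H\ge-5$ gives $5e^{-a}\le5+b^2/2$, so $1/(\kappa b)\le6+b/2$. In this case $Y\ge S$ and $Z\le6\nu$. By (3) and the monotonicity of the loss,

$$
\log M\ge\mathcal L_1\ge c\,\mathbb EY_+\ge\frac{b\sqrt{n/2}}{6\nu}.
$$

Thus $b=O(\sqrt n\log n)$, which proves (6).

Combining (2) and (6) gives $\int_0^\infty\mathcal E^2\,d\tau=O(n^3\log^3n)$. Since $t=(N-1)\tau$ and $N=O(n)$, the time bound follows.

It also follows that $\mathcal E\to0$ along a sequence of times tending to infinity. There are finitely many instances, so $\mathcal L_1\to0$ along that sequence, and then along the whole flow by monotonicity. Eventually $f_1(v_\star)>1/2$ on every instance. ∎

**Proof of Theorem 2.** The third head outputs $e_g$ and has zero loss. So the objective is $\mathcal L_1+\lambda\mathcal L_2$ for every $k\ge2$. We show that the vector field points strictly inward on each face of

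$$
\mathcal R=\{a\le0,\ 0\le b\le B\}.
$$

Since $\mathcal L_2$ does not depend on $b$, Lemma 2(2) gives $\dot b>0$ at $b=0$, and Lemma 2(3) gives $\dot b<0$ at $b=B$.

On the face $a=0$, we have $Q(u_\star)\ge1$. Only the edge into $u'$ can then contribute positively to the sum in (3), so $\partial_b\mathcal L_1\le\mathbb ES_+/Z\le\sqrt n/(6\nu)$. By parts (1) and (4) of Lemma 2,

$$
\dot a\le\frac B{6\nu}\Big(\frac{\sqrt n}6+1\Big)-\frac\lambda7\le\frac{\log n}{\sqrt n}-\frac\lambda7<0 .
$$

The flow therefore stays in $\mathcal R$, with $a<0$ at all positive times.

Whenever $a\le0\le b$, we have $Y\ge S$ and $c\ge0$. By (3) and the symmetry of $S$,

$$
\mathrm{Acc}\le\Pr[S<0]\le\tfrac12,\qquad \mathbb Ef_1(v_\star)\le\mathbb E\sigma(-cS)=\tfrac12 .
$$

These bounds also cover the two-phase schedule. Training $a$ on $\mathcal L_2$ keeps $a\le0$ by Lemma 2(4), and then training $b$ on $\mathcal L_1$ keeps $b\ge0$ by Lemma 2(2). ∎

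**Proof of Theorem 3.** Let $\xi_0=1$ if $u_1$ points to $g$, and let $\xi_j=1$ if leaf $j$ is a child of $u_1$. Otherwise these signs are $-1$. Identify each edge leaving a hub by its target, and condition on the node labels and the edge order. The signs remain independent and uniform. The attention of the first hop is now fixed, because it does not depend on the sources of edges.

Let $w_j$ be this attention on the edge into leaf $j$. Let $w_g$ and $w_{g'}$ be its values on the edges from the hubs to $g$ and $g'$. Put $X=\sum_{j\ge1}\xi_jw_j$ and $\eta=w_g-w_{g'}$. Then

$$
q_1(u_1)-q_1(u_2)=X+\xi_0\eta .
$$

The sum $q_1(u_1)+q_1(u_2)$ and all other coordinates of $q_1$ are fixed. Hence $\log\big(f_1(v_1)/f_1(v_2)\big)=\psi(X+\xi_0\eta)$ for a fixed affine function $\psi$. The conditional accuracy is at most

$$
\tfrac12\Pr[\psi(X+\eta)>0]+\tfrac12\Pr[\psi(X-\eta)<0]\le\tfrac12+\tfrac12\sup_z\Pr\big[|X-z|<|\eta|\big].\tag{7}
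$$

Indeed, both events can hold only if $\psi$ is nonconstant and its root lies strictly between $X-\eta$ and $X+\eta$.

Set $\delta=n^{-3/4}$. The conditioned values fall into three cases.

*Case 1: $\max(w_g,w_{g'})>\delta$.* Given only the goal and the ordered list of targets, the hub's edge is uniform among the $\nu$ edges into $g$. Hence $\mathbb Ew_g\le1/\nu$, and similarly $\mathbb Ew_{g'}\le1/\nu$. By Markov's inequality, this case has probability at most $2n^{-1/4}$.

*Case 2: not Case 1, and $(w_j)$ is dense.* Here $|\eta|\le\delta$. By (7) and Lemma 3, the conditional accuracy is at most $\frac12+\frac1{\sqrt K}$.

*Case 3: neither of the above.* Fewer than $K$ leaves have $w_j\ge\delta$. With conditional probability at least $2^{-K}$, none of them is a child of the correct hub. Then Cauchy–Schwarz gives

$$
q_1(u_\star)\le\delta+\sqrt{4nK}\,\delta\le3\sqrt K\,n^{-1/4}\le n^{-1/8}.
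$$

The conditional loss of the second head is therefore at least $2^{-K-3}\log n$. So this case has probability at most $2^{K+3}\mathcal L_2/\log n$.

Adding the three cases proves the inequality.

By Lemma 2, the point $(a,b)=(0,B)$ has loss at most $1+2\lambda$. For fixed $\lambda$, weights within $O(1)$ of the infimum thus have $\mathcal L_2=O(1)$. Taking $K=\lfloor\frac12\log\log n\rfloor$ finishes the proof. ∎

**Proof of Proposition 1.** Merging side nodes changes neither $Z$ nor the value of $Q$ at any target. So $\mathcal L_1$, $\mathcal E$ and (3) are unchanged, and the proof of Theorem 1 applies.

The loss of the new head is convex in $(U,w)$ and invariant under relabeling. By averaging over relabelings, it suffices to bound it from below for heads $\mathrm{softmax}(\gamma q_1)$ with $\gamma\in\mathbb R$.

Let $h$ be the merged parent of $g$, and suppose $\omega\ge16$. Then
$$Q(h)=n\omega\ge2(\omega+4n)\ge2Q(u_\star).$$
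Put $z=\gamma q_1(u_\star)$. The $4n$ leaves have logit zero, so the head's loss is at least $\log(4n)-z$. If $\gamma\ge0$, comparison with $h$ shows that it is also at least $z$. For either sign of $\gamma$, the loss is at least $\frac12\log(4n)$.

An MTP loss of $o(\log n)$ therefore forces $\omega<16$. By (3),
$$\mathrm{Acc}\le\Pr[b(S+1-\omega)<0]\le\tfrac12+O(n^{-1/2}).$$

Finally, take $a=0$ and $b=\gamma=B$. One hub has $Q\ge2n$, and every node other than a hub has $Q\le n$. The head puts mass $o(1)$ outside the hubs, so its loss is at most $\log2+c\,\mathbb E|S|+o(1)\le1$. Lemma 2(3) gives $\mathcal L_1\le1$. ∎

### B.2 The Cost of the Circuit

**Proof of Proposition 2.** Let $A_\ell$ be the set of nodes with a path of length $\ell$ to $g$. For $1\le\ell\le L-1$, it is nonempty and consists of the sources of the edges into $A_{\ell-1}$. Layeredness and uniqueness of the path give $A_{L-1}=\{y^{(1)}\}$.

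*General graphs.* Put $\Lambda=\log(2M/\varepsilon)$ and $\delta_0=1$, and define

$$
a_\ell=\Lambda/\delta_{\ell-1},\qquad \delta_\ell=e^{-a_\ell}/(2M).
$$

We show by induction that each value of $q_\ell$ on $A_\ell$ exceeds each value off $A_\ell$ by at least $\delta_\ell$. This holds for $\ell=0$.

At hop $\ell$, let $w$ be the least attention on an edge into $A_{\ell-1}$. All logits lie in $[0,a_\ell]$, so $w\ge e^{-a_\ell}/M$. By the induction hypothesis, the remaining edges have total attention at most $Mwe^{-\Lambda}=\varepsilon w/2$. The new gap is therefore at least $w/2\ge\delta_\ell$, and the mass outside $A_\ell$ is at most $\varepsilon$.

To bound the weights, put $C=2M\Lambda$, so that $a_{\ell+1}=Ce^{a_\ell}$. The numbers $t_\ell=2a_\ell+2\log(4C)$ satisfy

$$
t_{\ell+1}\le4Ce^{a_\ell}=e^{t_\ell/2}\le2^{t_\ell},\qquad t_1=O(\log(M/\varepsilon)).
$$

This gives the stated height.

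*Trees.* Take all $a_\ell$ equal to $a\ge1$, and let $\pi_\ell$ be uniform on $A_\ell$. In a tree, the edges into $A_{\ell-1}$ correspond bijectively to the nodes of $A_\ell$. Under the query $a\pi_{\ell-1}$, they have equal logits of at least $a/M$, and all other edges have logit zero. Hence

$$
\|\mathrm{Hop}(a\pi_{\ell-1})-\pi_\ell\|_1\le2Me^{-a/M}.
$$

Softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$, so

$$
\|q_\ell-\pi_\ell\|_1\le2a\,\|q_{\ell-1}-\pi_{\ell-1}\|_1+2Me^{-a/M}.
$$

The final error is at most $2M(2a)^Le^{-a/M}$. Since $L\le M$, this is at most $\varepsilon$ when $a$ is a large absolute constant times $ML\log(M/\varepsilon)$. ∎

**Proof of Theorem 4.** By Lemma 4, every feature lies in $\mathcal C$. The inequality $f(x_1)\le f(x'_1)$ holds for the initial features and is preserved by combinations and activations. The first feature that violates it is therefore $\mathrm{Hop}(f)$ for some query $f\in\mathcal C$. Lemma 4 gives $f(h_2)\ge R_2\ge\mathrm{tow}(L-4)$. ∎

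**Proof of Corollary 1.** With symmetric weights, success depends only on which end is the goal. So $\mathrm{Acc}>1/2$ implies success for the goal $x_L$, and hence $q_{L-1}(x_1)>q_{L-1}(x'_1)$.

Suppose $q_\ell(x_j)>q_\ell(x'_j)$, where $\ell\ge1$ and $j=L-\ell$. Since $q_{\ell-1}$ vanishes on the leaves,

$$
e^{a_\ell q_{\ell-1}(x_{j+1})}>e^{a_\ell q_{\ell-1}(x'_{j+1})}+9 .
$$

This forces $a_\ell>0$ and $q_{\ell-1}(x_{j+1})>q_{\ell-1}(x'_{j+1})$. By downward induction all $a_\ell$ are positive, so every $q_\ell$ lies in $\mathcal C$.

Applying Lemma 4 to the query $a_{L-1}q_{L-2}$ gives $a_{L-1}\ge R_2$. For $L=8$, we have $R_2=3^{6560}-1>10^{3000}$.

Since $q_{L-2}(x_2)>q_{L-2}(x'_2)$, inequality (4) gives
$$1\ge q_{L-2}(h_2)\ge\tfrac12R_2\,q_{L-2}(x_2).$$
The goal is $x_L$ with probability $1/2$, so $\mathcal L_2\ge\frac12\log(R_2/2)$.

At zero weights, each head gives its target probability at least $1/M$. The initial loss is thus at most $(1+\lambda L)\log M$, and claim 1 follows from (2) and Lemma 1.

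For claim 2, when $L\ge9$ and $\lambda\ge1/L$,

$$
\tfrac12\log\big(\mathrm{tow}(L-4)/2\big)>2L\log(12L)\ge(1/\lambda+L)\log M .
$$

Hence $\lambda\mathcal L_2$ alone exceeds the initial loss, which gradient flow never increases. ∎
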